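# One-Pass Comparison of Shifted, Stretched, and Permuted Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to polylogarithmic factors, the space needed to compare two signals of length $N$ in an unordered cash register stream, when the alignment between them is revealed only after the stream. The goal is the squared distance between the mean-centered signals, to within $\epsilon$ times their energy, for $\epsilon$ between $N^{-1/2}$ and a small constant. For two arbitrary subsignals whose lengths differ by less than $k$, with the longer one resampled uniformly, the space is $\min\{\sqrt k/\epsilon^2,\sqrt N/\epsilon\}$. For alignments from any fixed permutation group, it is $\sqrt D/\epsilon+1/\epsilon^2$, where $D$ is the largest dimension of an invariant subspace whose squared irreducible multiplicities sum to at most $1/\epsilon^2$. The upper bounds use linear sketches and concern space only. The lower bounds hold for all one-pass algorithms on streams of polynomial length.

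**Index Terms**—Data streams, sketches, subsignal distance, lower bounds, group representations.

## 1 Introduction

One often learns which parts of a data stream should be compared only after the stream is gone. Consider a network operator who receives usage records out of order and accumulates them into a signal of traffic against time. An analyst may later ask: Did the traffic during one outage resemble the traffic during another? Did it have the same shape, although the second outage lasted longer? Do two traffic tables agree once their destinations are relabeled? Each question names an alignment and asks for a distance under it.

Gilbert, Kotidis, Muthukrishnan, and Strauss [8] showed that sketches of polylogarithmic size give inner products, range sums, and large wavelet coefficients of a stream, with error measured against its energy. They closed by suggesting that their methods might also give distances between subsignals. We determine how far such guarantees extend.

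We measure error as $\epsilon$ times the energy of the mean-centered signals, and obtain two tight bounds.

1. Comparing subsignals whose lengths differ by less than $k$ takes space $\tilde\Theta(\min\{\sqrt k/\epsilon^2,\sqrt N/\epsilon\})$. At constant accuracy, polylogarithmic space therefore suffices for equal lengths, while general rescaling requires $\Omega(\sqrt N)$ bits. A summary of $O(\log^2N)$ bits that answers all these queries always exists, but it cannot be found in one pass in small space.
2. For every permutation group, the space is given by one formula in the dimensions and multiplicities of its irreducible representations. Depending on the group, the leading term can grow as $\epsilon^{-1}$, $\epsilon^{-3/2}$, or $\epsilon^{-2}$.

Section 2 reviews earlier work, Section 3 defines the model and the queries, and Section 4 gives background. We prove the lower bounds in Section 5 and the matching upper bounds in Section 6. Section 7 contains examples and Section 8 concludes.

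## 2 Related Work

The sketches of [2], [8] compare signals whose coordinates are matched in advance. Indyk, Koudas, and Muthukrishnan [12] compare arbitrary windows using a pool of sketches that is at least as large as the signal. Uniform rescaling is a standard operation on stored time series [14].

For shifts, the closest work is by Crouch and McGregor [6], who combine the Fourier transform with linear sketching and sampling to study periodicity and cyclic shifts. We use the Fourier transform for the same reason. Circular sketches [9] and streaming pattern matching [18], [19] seek relative error, with the input available whole or in order. These works do not treat rescaling.

At the other extreme, Gosset and Smolin [10] estimate any bounded quadratic form, at constant accuracy, from $\tilde O(\sqrt N)$ projections. Our Lemma 5 is a version of their estimator. For arbitrary permutations, $\Omega(\sqrt N)$ bits are necessary by the hidden matching bound [7]. That bound concerns the size of a summary and uses exponentially many queries. Theorem 1 shows that no such argument can work for rescalings. We know of no earlier polynomial lower bound for rescalings, and no earlier characterization for groups.

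Several ingredients are borrowed. Reductions from streaming algorithms to linear sketches appear in [15], [11] and, for streams of polynomial length, in [13]. Lemma 3 is such a reduction, with players arranged as in [11]. We include a direct proof and claim no novelty for its statement. Our algorithm draws on recursive subsampling [3], on sketches for the energies of groups of coefficients [5], and on the idea of Hutch++ [16] that removing a low-rank part reduces the variance of a trace estimate.

## 3 Data Streams and Comparison Queries

### 3.1 Signals

Let $[N]=\{0,\ldots,N-1\}$. Two signals $a,b$ on $[N]$ start at zero. In the *unordered cash register model* [8], each item adds a nonnegative integer to one entry. The stream length and the entries are at most $N^{c_0}$, for a fixed constant $c_0\ge40$.

Let $x$ and $y$ be $a$ and $b$ with their respective means subtracted, and put $z=(x,y)$. The *energy* is $\|z\|^2$. In Haar terms, it is the energy of all coefficients other than the two overall averages.

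### 3.2 Queries

An *alignment* is an injective map $\pi$ from a subset of $[N]$ into $[N]$. The query $\pi$ asks for
$$\Delta_\pi(z)=\sum_{t\in\operatorname{dom}\pi}\bigl(x(t)-y(\pi(t))\bigr)^2 .$$
This is a quadratic form with $0\le\Delta_\pi(z)\le2\|z\|^2$. Let $M_\pi$ be the matrix with ones at the positions $(\pi(t),t)$ and zeros elsewhere. The cross term of $\Delta_\pi$ is $-2y^TM_\pi x$.

A *$k$-rescaling* matches an interval $[s,s+n)$ to an interval $[s',s'+n+j)$, both inside $[N]$ and with $0\le j<k$, by
$$\pi(s+t)=s'+t+\lfloor tj/n\rfloor\qquad(0\le t<n).$$
The case $k=1$ compares subsignals of equal length. An alignment has *$k$ pieces* if its domain splits into at most $k$ intervals, on each of which it is a translation. Every $k$-rescaling has $k$ pieces. We also consider queries drawn from a permutation group $G$ on $[N]$.

### 3.3 Processing Model

The algorithm knows the family of queries, reads the stream once, and then receives one query, chosen independently of its coins. It has *accuracy $\epsilon$* if it returns $\Delta_\pi(z)\pm\epsilon\|z\|^2$ with probability at least $2/3$. Its *space* is the number of bits kept between items. Data depending only on the family, such as a basis adapted to $G$, is part of the algorithm. Our upper bounds count random seeds, and our lower bounds allow free randomness.

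Throughout, $N^{-1/2}\le\epsilon\le\epsilon_0$ for a sufficiently small absolute constant $\epsilon_0$. In particular, $N$ is large. A tilde hides factors $\log^{O(1)}N$, and no hidden constant depends on $k$ or $G$.

## 4 Background on Sketches and Representations

For matrices, $\|\cdot\|$ is the operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

A *sign sketch* with $W$ rows is a matrix $\Phi$ with four-wise independent uniform entries $\pm W^{-1/2}$. At polynomial dimensions, its seed has $O(\log N)$ bits. Expanding the square as in [2] shows that $\mathbb E\,\Phi^T\Phi=I$ and, for complex vectors $u,v$,
$$\mathbb E\,|u^*(\Phi^T\Phi-I)v|^2\le2\|u\|^2\|v\|^2/W.\tag{1}$$

We use standard facts about representations [17]. For a permutation group $G$, there is an isometry $\mathbb R^N\cong\bigoplus_i\mathbb R^{d_i\times m_i}$ under which $M_\pi$ acts by $(X_i)\mapsto(\rho_i(\pi)X_i)$. The $\rho_i$ are pairwise inequivalent real irreducible orthogonal representations, with dimensions $d_i$ and multiplicities $m_i$. For uniform $\pi\in G$ and real $d_i\times d_i$ matrices $Y_i$,
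$$\mathbb E\Bigl(\sum_i\langle\rho_i(\pi),Y_i\rangle\Bigr)^2\le4\sum_i\frac{\|Y_i\|_F^2}{d_i}.\tag{2}$$
This follows from Schur orthogonality. Over $\mathbb C$, each $\rho_i$ is irreducible or splits into two irreducibles of dimension $d_i/2$, and different $\rho_i$ share no constituent.

Given any such lists $d_i,m_i$, define
$$D(t)=\max\Bigl\{\sum_id_iq_i\;:\;q_i\in\{0,\ldots,m_i\},\ \sum_iq_i^2\le t\Bigr\}.$$
We write $D_G$ when the lists come from $G$. For $t,\lambda\ge1$,
$$D(\lambda t)\le6\lambda D(t).\tag{3}$$
To see this, take $q$ feasible for $\lambda t$. Cut each $q_i>\sqrt t$ into at most $3q_i^2/t$ integer parts of size at most $\sqrt t$. Pack the remaining $q_i$ greedily into at most $2\lambda+1$ groups, each with sum of squares at most $t$. This expresses $q$ as a sum of at most $6\lambda$ vectors feasible for $t$.

## 5 Some Fundamental Limits

### 5.1 Small Summaries and One-Pass Summaries

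We begin with a positive observation. Aaronson et al. [1] give a deterministic online learner with the following guarantee. Let $\varrho$ be an unknown positive semidefinite $n\times n$ matrix of trace one. The learner is shown matrices $0\preceq K\preceq I$ one at a time, predicts $\operatorname{tr}(K\varrho)$, and is then told this value to within $\gamma/3$. It errs by more than $\gamma$ only $O(\gamma^{-2}\log n)$ times.

Take $\varrho=zz^T/\|z\|^2$ and $\gamma=\epsilon/2$, and let $K$ range over the matrices of the forms $\Delta_\pi/2$. As long as the learner would err on some query, present that query. The list of queries and rounded values determines a learner that is correct on every query. Storing this list and $\|z\|^2$ yields the following.

**Theorem 1.** *For any family of $N^{O(1)}$ alignments, every pair of signals has a summary of $O(\epsilon^{-2}\log^2N)$ bits that answers all queries to within $\epsilon\|z\|^2$.*

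There are at most $N^4$ rescalings, so Theorem 1 applies to them. A one-pass algorithm needs far more space.

**Theorem 2.** *In the unordered cash register model, any one-pass algorithm with accuracy $\epsilon$ uses*

1. *$\Omega(\min\{\sqrt k/\epsilon^2,\sqrt N/\epsilon\})$ bits if it answers all $k$-rescalings, for $1\le k\le N$, and*
2. *$\Omega(\sqrt{D_G(\epsilon^{-2})}/\epsilon+1/\epsilon^2)$ bits if it answers all queries in a permutation group $G$.*

We first replace the algorithm by a linear projection. We then show that, for any projection of small dimension, the correlation between $x$ and $y$ can be changed in directions that it barely measures.

### 5.2 From Streams to Projections

**Lemma 3.** *Suppose an algorithm has accuracy $\epsilon$ and space $S$. Then there are a random subspace $L\subseteq\mathbb R^{2N}$ with $\mathbb E\dim L=O(S)$, and an associated randomized rule, with the following property. Fix a query $\pi$ and $z=(x,y)$, where $x,y$ have mean zero and $1\le\|z\|\le2$. Given $\pi$ and the projection $P_Lz$, the rule returns $\Delta_\pi(z)\pm5\epsilon$ with probability at least $0.999$.*

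**Proof.** Taking the median of constantly many copies reduces the failure probability to $10^{-4}$. Keep the name $S$ for the resulting space. Put $T=N^{16}$, $\eta=N^{-2}$, $\alpha=10^{-4}$, and $\Lambda=TN^2$. Let $g_0,\ldots,g_T$ be independent standard Gaussian vectors in $\mathbb R^{2N}$, and set
$$u=T^{-1/2}(g_1+\cdots+g_T),\qquad v=\alpha z-u+\eta g_0 .$$

We feed the vectors $g_1/\sqrt T,\ldots,g_T/\sqrt T,v$ to the algorithm, in this order. To feed a vector, multiply it by $\Lambda$, round it, add $\Lambda N$ to each entry, clip the entries to $[0,2\Lambda N]$, and present them as $2N$ items. This is a legal stream.

With probability $1-o(1)$, nothing is clipped, and the centered signals divided by $\alpha\Lambda$ are within $1/N$ of $z$. Hence the output divided by $(\alpha\Lambda)^2$ is within $4\epsilon+O(1/N)\le5\epsilon$ of $\Delta_\pi(z)$, except with probability $10^{-4}+o(1)$.

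Let $\tau$ consist of the algorithm's coins and its states after each of the first $T$ vectors. Its law does not depend on $z$ or $\pi$. Given $\tau$, the vectors $g_1,\ldots,g_T$ are independent, and $g_i$ is a standard Gaussian conditioned on the set of inputs that cause the $i$th transition. Let $p_i$ be the Gaussian measure of this set. Let $\mu_i$ and $\Sigma_i$ be the conditional mean and covariance of $g_i$.

The quantity $\mathbb E\ln(1/p_i)$ is a conditional entropy of the $i$th state, so it is at most $S\ln2$. Also, $\ln(1/p_i)$ is the relative entropy of the conditional law of $g_i$ with respect to the standard Gaussian. Since Gaussians maximize entropy for a given covariance,
$$2\ln(1/p_i)\ge f(\Sigma_i),\qquad\text{where } f(\Sigma)=\operatorname{tr}(\Sigma-I)-\ln\det\Sigma .$$

Put $\bar\Sigma=T^{-1}\sum_i\Sigma_i$. Convexity of $f$ gives $\mathbb Ef(\bar\Sigma)\le2S\ln2$. An eigenvalue $\lambda$ contributes $\lambda-1-\ln\lambda\ge0$ to $f$, and more than $0.19$ if $\lambda<1/2$. Let $L$ be spanned by the eigenvectors of $\bar\Sigma$ with eigenvalue below $1/2$. Then $\mathbb E\dim L\le8S$.

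It remains to simulate $v$ from $\tau$ and $P_Lz$. Given $\tau$, replace $g_1,\ldots,g_T$, one at a time, by independent Gaussians with the same conditional means and covariances. For any measurable set $A$, the function $h\mapsto\Pr[h+\eta g_0\in A]$ has third derivative $O(\eta^{-3})$ in every unit direction. By Taylor's theorem, the $i$th replacement changes the law of $v$ in total variation by at most
$$O(\eta^{-3}T^{-3/2})\cdot\mathbb E\bigl[\|g_i-\mu_i\|^3\mid\tau\bigr].$$
This also covers the replacement vector, whose third central moment is $O((\operatorname{tr}\Sigma_i)^{3/2})$. Summed over $i$ and averaged over $\tau$, the change is $O(N^{3/2}\eta^{-3}T^{-1/2})=o(1)$.

The resulting law is $\mathcal N(\alpha z-\mu,\bar\Sigma+\eta^2I)$, where $\mu=T^{-1/2}\sum_i\mu_i$. All eigenvalues of its covariance on $L^\perp$ are at least $1/2$. Replacing $z$ by $P_Lz$ therefore changes it by at most $2\alpha$ in total variation.

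The rule draws $v$ from this last law, resumes the algorithm from the last state in $\tau$, and rescales the answer. It fails with probability at most $10^{-4}+2\alpha+o(1)<0.001$. □

### 5.3 Correlations That Projections Miss

Let $V\subseteq\mathbb R^N$ be orthogonal to the constants and identified isometrically with $\bigoplus_i\mathbb R^{d_i\times q_i}$, where $q_i\ge1$. Given $d_i\times d_i$ matrices $U_i$ and symmetric $q_i\times q_i$ matrices $\sigma_i$, write $U\otimes\sigma$ for the map $(X_i)\mapsto(U_iX_i\sigma_i)$, extended by zero on $V^\perp$.

**Lemma 4.** *There are absolute constants $c,C>0$ for which the following holds. Let $D=\dim V\ge C/\epsilon^2$ and $\sum_iq_i^2\le c/\epsilon^2$. Suppose a random query $\pi$ comes with real matrices $U_{\pi,i}$ of norm at most one such that, for all symmetric $\sigma_i$ and all fixed real $Y_i$,*
$$\langle M_\pi,U_\pi\otimes\sigma\rangle=\frac1{40}\sum_id_i\operatorname{tr}\sigma_i,\tag{4}$$
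$$\mathbb E\Bigl(\sum_i\langle U_{\pi,i},Y_i\rangle\Bigr)^2\le72\sum_i\frac{\|Y_i\|_F^2}{d_i}.\tag{5}$$
*Then answering these queries with accuracy $\epsilon$ requires $S=\Omega(\sqrt D/\epsilon)$ bits.*

**Proof.** *The signals.* For $\sigma=(\sigma_i)$ with all $\|\sigma_i\|\le1/2$, let $z=(x,y)$ be a centered Gaussian vector in $V\times V$ with covariance
$$\frac1D\begin{pmatrix}I&\Gamma^T\\ \Gamma&I\end{pmatrix},\qquad\Gamma=U_\pi\otimes\sigma .$$
Put $\phi(\sigma)=D^{-1}\sum_id_i\operatorname{tr}\sigma_i$. The marginal laws of $x$ and $y$ do not depend on $\sigma$. By (4), the mean of $\Delta_\pi(z)$ is therefore a known function of $\pi$, minus $\phi(\sigma)/20$.

The covariance has rank $2D$ and norm at most $3/(2D)$. Hence $\Delta_\pi(z)$ and $\|z\|^2$ have variance $O(1/D)$. For large $C$, with probability at least $0.999$, the former is within $\epsilon$ of its mean and $1\le\|z\|\le2$.

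*The prior on $\sigma$.* Let $\gamma_q$ be the density of $(H+H^T)/(32\sqrt q)$, where $H$ is a $q\times q$ matrix of independent standard Gaussians. This is an isotropic Gaussian on symmetric matrices, with variance $1/(256q)$ in each unit direction. Its expected operator norm is at most $1/8$, because $\mathbb E\|H\|\le2\sqrt q$.

Draw the $\sigma_i$ independently of each other and of $\pi$, with densities $h_{q_i}^2$, where
$$h_q(\zeta)\ \propto\ \max\{0,1-4\|\zeta\|\}\sqrt{\gamma_q(\zeta)} .$$
Then $\|\sigma_i\|\le1/4$ always, and the normalizing factor in $h_q$ is at most 2. Differentiating in a symmetric direction $v$ gives
$$\|h_q(\cdot+v)-h_q\|_{L^2}\le\|\partial_vh_q\|_{L^2}\le2(4+8\sqrt q)\|v\|_F\le24\sqrt q\,\|v\|_F .$$
Squared Hellinger distance is subadditive over products. So, for fixed $v=(v_i)$,
$$d_{TV}(\sigma,\sigma+v)\le24\Bigl(\sum_iq_i\|v_i\|_F^2\Bigr)^{1/2}.\tag{6}$$

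By Lemma 3 and Markov's inequality, we can fix a subspace $L$ of dimension $O(S)$ and a rule that, from $\pi$ and $P_Lz$, finds $\hat\phi$ with
$$\Pr\bigl[|\hat\phi-\phi(\sigma)|\le120\epsilon\bigr]\ge0.99.\tag{7}$$
Let the rows of $A$ be an orthonormal basis for the sum of the projections of $L$ on the two copies of $V$. There are $W=O(S)$ rows, and $(Ax,Ay)$ determines $P_Lz$.

*The perturbation.* Write the $l$th row of $A$ as $(A_{l,i})_i$, with $A_{l,i}\in\mathbb R^{d_i\times q_i}$. Put $B_i=\sum_lA_{l,i}^TA_{l,i}$, so that $\sum_i\operatorname{tr}B_i=W$.

Set $\delta=500\epsilon\le1/4$. Let $v_i$ be $\delta$ times the projector onto the eigenvectors of $B_i$ with eigenvalue at most $2Wd_i/D$. If $r_i$ eigenvalues exceed this threshold, then $\sum_ir_id_i\le D/2$. Hence
$$\phi(v)\ge\delta/2=250\epsilon.$$
Also $\|v_i\|_F^2\le\delta^2q_i$, so the right side of (6) is at most $1/2$ for small $c$.

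Replacing $\sigma$ by $\sigma+v$ changes the cross-covariance of $\sqrt D(Ax,Ay)$ by $\Xi=A(U_\pi\otimes v)A^T$. The $(l,l')$ entry of $\Xi$ is $\sum_i\langle U_{\pi,i},A_{l,i}v_iA_{l',i}^T\rangle$. Applying (5) to each entry,
$$\mathbb E\|\Xi\|_F^2\le72\sum_i\frac{\operatorname{tr}(v_iB_iv_iB_i)}{d_i}\le72\sum_i\frac{\delta^2q_i}{d_i}\Bigl(\frac{2Wd_i}D\Bigr)^2=\frac{288\,\delta^2W^2}D .$$
Both covariance matrices have spectrum in $[1/2,3/2]$. The relative entropy of the two Gaussians is therefore $O(\|\Xi\|_F^2)$. By Pinsker's inequality, their total variation distance, averaged over $\pi$, is $O(\delta W/\sqrt D)$.

Now draw $\sigma$ from the prior, and consider the event $|\hat\phi-\phi(\sigma)|\le120\epsilon$. If $z$ is generated from $\sigma$, its probability is at least $0.99$. If $z$ is generated from $\sigma+v$, then (6) and (7) put $\hat\phi$ within $120\epsilon$ of $\phi(\sigma)+\phi(v)$ with probability at least $0.49$, so the event has probability at most $0.51$. Thus $\delta W/\sqrt D=\Omega(1)$. □

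### 5.4 Proof of Theorem 2

*The bound $\Omega(\epsilon^{-2})$.* Both families contain the identity. For $u,v\in\{\pm1\}^n$, distinguishing $u^Tv\ge\sqrt n$ from $u^Tv\le-\sqrt n$ requires $\Omega(n)$ bits of randomized communication [4]. Take $n=\lfloor1/(4\epsilon^2)\rfloor$, and stream the signals $a=\mathbf 1+(u,-u,0,\ldots,0)$ and $b=\mathbf 1+(v,-v,0,\ldots,0)$. The identity query gives $u^Tv$ to within $\epsilon n\le\sqrt n/2$.

Thus $S=\Omega(\epsilon^{-2})$. This also gives the conclusion of Lemma 4 when $D<C/\epsilon^2$, so below we may ignore the hypothesis $D\ge C/\epsilon^2$. Put $t_0=c/\epsilon^2$, which is at least 1.

*Groups.* Take $q$ attaining $D_G(t_0)$. Let $V$ contain $q_i$ copies of each nontrivial $\rho_i$. Then $V$ is orthogonal to the constants and $\dim V\ge D_G(t_0)-\sqrt{t_0}$.

Choose $\pi$ uniformly in $G$ and put $U_{\pi,i}=\rho_i(\pi)/40$. Then (4) is immediate, and (5) follows from (2). Lemma 4, inequality (3), and the bound $\Omega(\epsilon^{-2})$ give part 2.

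*Rescalings.* We use the fact that a stretch moves frequencies. Decreasing $k$ by a constant factor if necessary, assume $k\le N/200$. Fix $n=\lfloor N/4\rfloor$. Choose $s,s'\in[N]$ and $j\in[k]$ uniformly and independently, and for now let the intervals wrap around modulo $N$.

Write $e(\alpha)=e^{2\pi\mathrm i\alpha}$ and $f_\theta(t)=e(\theta t/N)/\sqrt N$. For an integer $\xi\in[N/32,N/16]$, put
$$\theta_j(\xi)=\xi+\lfloor\xi j/n+1/2\rfloor .$$
The map $\theta_j$ is injective, and $\xi\le\theta_j(\xi)<\xi+k$. Since $\xi/n\ge1/8$, a given pair $(\theta,\xi)$ satisfies $\theta=\theta_j(\xi)$ for at most nine values of $j$.

For $\theta=\theta_j(\xi)$, define
$$\mu_\xi=f_\xi^*M_\pi f_\theta=e\Bigl(\frac{\theta s-\xi s'}N\Bigr)\cdot\frac1N\sum_{t<n}e\Bigl(\frac{(\theta-\xi)t-\xi\lfloor tj/n\rfloor}N\Bigr).\tag{8}$$
Each numerator inside the sum has absolute value at most $n/2+\xi\le3N/16$. Hence $|\mu_\xi|\ge(n/N)\cos(3\pi/8)>1/20$.

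Choose $r=\Theta(\min\{t_0,N/k\})$ disjoint bands of $2k$ consecutive integers in $[N/32,N/16]$, with $1\le r\le t_0$. Let $V_i$ consist of the real vectors in the span of the $f_{\pm\theta}$ with $\theta$ in band $i$. Put $V=\bigoplus_iV_i$. Thus $d_i=4k$ and $q_i=1$.

For each $\xi$ in the lower half of band $i$, let $U_{\pi,i}$ send
$$f_{\theta_j(\xi)}\mapsto\frac{f_\xi}{20\,\overline{\mu_\xi}},\qquad f_{-\theta_j(\xi)}\mapsto\frac{f_{-\xi}}{20\,\mu_\xi},$$
and let it send all other Fourier vectors to zero. This is a real operator on $V_i$ of norm at most one. Each of its $2k$ nonzero Fourier entries contributes $1/20$ to $\langle M_\pi,U_{\pi,i}\rangle$, which proves (4).

For (5), expand $\sum_i\langle U_{\pi,i},Y_i\rangle$ in the Fourier basis. By (8), the term indexed by $(\theta,\xi)$ depends on $s,s'$ only through the character $e((\theta s-\xi s')/N)$. Averaging over $s,s'$ removes all cross terms from the squared modulus. Each pair $(\theta,\xi)$ occurs with probability at most $9/k$ over $j$. The second moment is thus at most $(9/k)\sum_i\|Y_i\|_F^2$.

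Finally, condition on neither interval wrapping around. This event has probability above $1/2$, so the second moment at most doubles, and (5) holds. Lemma 4 applies with $D=4kr=\Theta(\min\{k/\epsilon^2,N\})$ and gives part 1. □

## 6 Our Sketching Algorithms

### 6.1 Overview

After a change of basis, our queries reduce to sums $\sum_i\operatorname{tr}(Z_i^*M_iZ_i)$, where the matrices $Z_i$ depend linearly on the signals and the $M_i$ depend on the query. We shrink the $Z_i$ at random, in rounds. A round halves the number of columns or, once a single column remains, discards about half of the matrices. Eventually nothing is left, so it suffices to estimate the change in the sum in each round. We split that change into a part of low rank, which we estimate, and a part of small variance, which we ignore.

All dimensions below are $N^{O(1)}$. We first count complex counters and treat precision in Section 6.2.5.

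### 6.2 Details of the Construction

#### 6.2.1 Forms of Small Frobenius Norm

**Lemma 5.** *Two independent sign sketches of a vector $u$, with $W$ rows each, give for any fixed $K$ an estimate of $u^*Ku$ with mean squared error at most $4\|u\|^4(\|K\|^2/W+\|K\|_F^2/W^2)$.*

**Proof.** From the sketches, form $\Phi_l^T\Phi_lu=u+e_l$ for $l=1,2$. The $e_l$ are independent and have mean zero. By (1), $\mathbb E\,e_le_l^*\preceq(2\|u\|^2/W)I$. The estimate $(u+e_2)^*K(u+e_1)$ has error $u^*Ke_1+e_2^*Ku+e_2^*Ke_1$. These three terms are uncorrelated. The first two have second moment at most $2\|K\|^2\|u\|^4/W$ each, and the third at most $4\|K\|_F^2\|u\|^4/W^2$. □

#### 6.2.2 Finding the Heavy Directions

For an orthogonal projector $P$, write $P^\perp=I-P$.

**Lemma 6.** *Let the matrices $Z_i$ have $m$ columns each and total energy $E=\sum_i\|Z_i\|_F^2$. Let $w$ be a power of two. A linear sketch with $O(mw\log^2N)$ counters yields projectors $P_i$ with $\sum_i\operatorname{rank}P_i=O(w\log^2N)$ such that, with probability at least $1-1/N$,*
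$$\sum_i\|P_i^\perp Z_i^*Z_iP_i^\perp\|_F^2=O(E^2\log N/w).$$

**Proof.** For each $B=1,2,4,\ldots,w$, perform $O(\log N)$ independent trials. A trial hashes the indices $i$ into $B$ buckets, pairwise independently. For each bucket, it stacks the matrices in the bucket into one matrix $Z$ and stores $Y=\Phi Z$, where $\Phi$ is a sign sketch with $h=160w/B$ rows.

Put $\lambda_i=\|Z_i\|_F^2$, and let $\lambda$ be the energy of the bucket containing $i$. Given the hashing, (1) shows that $\|Y^*Y-Z^*Z\|_F$ and $\|Y\|_F^2-\lambda$ both have second moment at most $2\lambda^2/h$. By Markov's inequality, with probability at least $17/20$,
$$\lambda\le\lambda_i+20E/B,\qquad\|Y^*Y-Z^*Z\|_F^2\le40\lambda^2/h,\qquad\lambda/2\le\|Y\|_F^2\le2\lambda .$$
Call such a trial *good* for $i$. With probability at least $1-1/N$, most trials are good for every $i$ and $B$. Assume this.

Let $\tilde\lambda_i$ be the median of $\|Y\|_F^2$ over the trials with $B=w$. Then $\lambda_i/2\le\tilde\lambda_i\le2\lambda_i+40E/w$. Renumber the indices as $1,2,\ldots$ by decreasing $\tilde\lambda_i$. One of the first $i$ matrices has energy at most $E/i$, and therefore
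$$\lambda_i\le84E/\min\{i,w\}.$$

For $i>w$, set $P_i=0$. These indices contribute at most $\sum_{i>w}\lambda_i^2\le84E^2/w$.

For $i\le w$, take $B$ with $i\le B<2i$. Let $P_i^\perp$ project onto the common kernel of the matrices $Y$ stored for the buckets of $i$, over all trials with this $B$. The rank of $P_i$ is always $O((w/i)\log N)$. In a good trial we have $0\preceq Z_i^*Z_i\preceq Z^*Z$ and $YP_i^\perp=0$, so
$$\|P_i^\perp Z_i^*Z_iP_i^\perp\|_F^2\le\|P_i^\perp(Z^*Z-Y^*Y)P_i^\perp\|_F^2=O\bigl(E^2/(iw)\bigr).$$
Summing over $i\le w$ gives both claims. □

#### 6.2.3 Block-Diagonal Forms

**Lemma 7.** *Let $Z_i$ have $m_i$ columns, let $E=\sum_i\|Z_i\|_F^2$, and fix numbers $d_i\ge0$. There is a linear sketch with $\tilde O(\sqrt{D(\epsilon^{-2})}/\epsilon+\epsilon^{-2})$ counters with the following property. Given matrices $M_i$ with $\|M_i\|\le1$ and $\|M_i\|_F^2\le d_i$, it estimates $F=\sum_i\operatorname{tr}(Z_i^*M_iZ_i)$ to within $\epsilon E$, with probability at least $0.9$.*

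**Proof.** Pad the $Z_i$ with zero columns to a common width that is a power of two. Put $\gamma=\epsilon/(C'\log^3N)$ for a large constant $C'$.

*The rounds.* Consider a round in which the current width is $m$. Choose fresh pairwise independent uniform signs $s_i$.

If $m\ge2$, choose independently a uniform $Q$ among the $m^2-1$ nonidentity tensor products of Pauli matrices. These matrices are Hermitian, unitary, traceless, and pairwise orthogonal. Hence $I+s_iQ=R_iR_i^*$ for some $m\times(m/2)$ matrix $R_i$. If $m=1$, put $Q=1$ and $R_i=\sqrt{1+s_i}$. In both cases, Bessel's inequality gives, for any fixed matrices $H_i$,
$$\mathbb E\Bigl|\sum_is_i\operatorname{tr}(H_iQ)\Bigr|^2\le\frac2m\sum_i\|H_i\|_F^2 .\tag{9}$$

The round replaces $Z_i$ by $Z_iR_i$. This preserves the expected energy. With $H_i=Z_i^*M_iZ_i$, it changes $F$ by
$$\sum_is_i\operatorname{tr}(H_iQ).\tag{10}$$

At width one, each matrix is set to zero with probability $1/2$ per round. So after $r=O(\log N)$ rounds all matrices vanish, except with probability $0.01$. The original $F$ is then minus the sum of the changes (10). By Markov's inequality, except with probability $0.01$, the energy $E'$ at the start of every round is at most $100rE$.

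*What is stored.* For each round, we keep independent sketches of the matrices at the start of that round. These matrices are linear in the original ones.

If $m\le\gamma^{-2}$, keep the sketch of Lemma 6, with $w$ the least power of two that is at least $1/(m\gamma^2)$. Otherwise, set all $P_i=0$. In either case, except with probability $1/N$,
$$\sum_i\|P_i^\perp Z_i^*Z_iP_i^\perp\|_F^2=O(m\gamma^2E'^2\log N).\tag{11}$$
Moreover, $m\sum_i\operatorname{rank}P_i\le t$ for a fixed $t=\Theta(\gamma^{-2}\log^2N)$.

Also keep the sketch of Lemma 5 for the vector of all entries of the $Z_i$, with $W=\lceil\gamma^{-2}+\sqrt{D(t)}/\gamma\rceil$. By (3), the total number of counters is as claimed.

*The part we ignore.* In the $i$th term of (10), write
$$Q=P_i^\perp QP_i^\perp+(Q-P_i^\perp QP_i^\perp).$$
Hölder's inequality for Schatten norms gives $\|P_i^\perp H_iP_i^\perp\|_F\le\|P_i^\perp Z_i^*Z_iP_i^\perp\|_F$. The current $Q$ and $s_i$ are independent of the $Z_i$ and $P_i$. By (9) and (11), the total contribution of the first summands has second moment $O(\gamma^2E'^2\log N)$.

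*The part we estimate.* The current $Z_i$ is the original one times a known matrix with $m_i$ rows. So there is a known projector $\Pi_i$, of rank at most $m_i$, with $Z_i\Pi_i=Z_i$. The rest of (10) equals
$$\sum_i\operatorname{tr}(Z_i^*M_iZ_iK_i),\qquad K_i=s_i\Pi_i(Q-P_i^\perp QP_i^\perp)\Pi_i .$$

Put $q_i=\min\{m_i,\operatorname{rank}P_i\}$. Then $\|K_i\|\le2$ and $\operatorname{rank}K_i\le2q_i$. Since $q_i\le m$, we also have $\sum_iq_i^2\le t$. The operator $(Z_i)\mapsto(M_iZ_iK_i)$ therefore has norm at most 2, and its squared Frobenius norm is
$$\sum_i\|M_i\|_F^2\|K_i\|_F^2\le8\sum_id_iq_i\le8D(t).$$
This operator is independent of the sign matrices used for Lemma 5 in this round. That lemma estimates the rest of (10) with mean squared error $O(\gamma^2E'^2)$.

Apply Markov's inequality to both squared errors in every round, with failure probability $1/(100r)$ each. With overall probability at least $0.9$, the total error is
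$$O\bigl(r\cdot\sqrt{r\log N}\cdot\gamma\,rE\bigr)=O(\gamma E\log^3N),$$
which is at most $\epsilon E$ for large $C'$. □

#### 6.2.4 Answering Comparison Queries

**Theorem 8.** *There are linear sketches with accuracy $\epsilon$ that use*

1. *$\tilde O(\min\{\sqrt k/\epsilon^2,\sqrt N/\epsilon\})$ bits for all alignments with $k$ pieces, and in particular for all $k$-rescalings, and*
2. *$\tilde O(\sqrt{D_G(\epsilon^{-2})}/\epsilon+1/\epsilon^2)$ bits for any fixed permutation group $G$.*

**Proof.** For part 2, decompose $x=(X_i)$ and $y=(Y_i)$ as in Section 4, and let $Z_i$ be $X_i$ stacked on $Y_i$. Then $\Delta_\pi(z)=2\sum_i\operatorname{tr}(Z_i^TM_iZ_i)$, where
$$M_i=\frac12\begin{pmatrix}I&-\rho_i(\pi)^T\\-\rho_i(\pi)&I\end{pmatrix}.$$
This is a projector of rank $d_i$, so Lemma 7 applies.

For part 1, view $z$ as one signal on $[2N]$, extended by zeros. Expanding the square writes $\Delta_\pi(z)$ as a combination, with coefficients $1,1,-2$, of three sums $\sum_tz(t)z(\pi'(t))$. In each, $\pi'$ has $k$ pieces. Fix one such sum.

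Split each piece into dyadic intervals, using at most two of each length. Fix a length $\ell\le2N$. At most $2k$ intervals $I$ of this length occur, and their images are disjoint intervals of length $\ell$. Call $(I,J)$ a *pair* if $J$ is a dyadic interval of length $\ell$ that meets $\pi'(I)$. Each $I$ is the first member of at most two pairs, and each $J$ is the second member of at most two.

For every dyadic interval $I$ of length $\ell$, let $z_I$ be the restriction of $z$ to $I$, indexed from zero and padded with zeros to length $2\ell$. Let $\hat z_I$ be its unitary Fourier transform. For a shift $h$ with $|h|<\ell$, determined by the pair, $(I,J)$ contributes
$$\sum_{u\bmod2\ell}z_I(u)z_J(u+h)=\sum_{\omega\bmod2\ell}\overline{\hat z_I(\omega)}\;e\Bigl(\frac{\omega h}{2\ell}\Bigr)\,\hat z_J(\omega).$$
The padding prevents any contribution from wraparound.

Let $Z_\omega$ be the column vector $(\hat z_I(\omega))_I$. These vectors do not depend on the query, and their total energy is $\|z\|^2$. The intervals of length $\ell$ contribute $\sum_\omega Z_\omega^*M_\omega Z_\omega$, where $M_\omega$ has an entry of modulus one at each pair and zeros elsewhere.

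Each row and column of $M_\omega$ has at most two nonzero entries. Hence $\|M_\omega\|\le2$ and $\|M_\omega\|_F^2=O(\min\{k,N/\ell\})$. There are $2\ell$ frequencies, so these bounds give $D(t)=O(\min\{kt,N\})$.

Apply Lemma 7 to the matrices $M_\omega/2$, once for each $\ell$, with accuracy a small multiple of $\epsilon/\log N$. Taking medians of real parts over $O(\log N)$ independent copies makes all the estimates succeed together. The next subsection converts counters to bits. □

#### 6.2.5 Precision and Discussion

The seeds occupy $\log^{O(1)}N$ bits. Every counter is a linear form whose coefficients have magnitude $N^{O(1)}$. Round the coefficients to $O(\log N)$ bits and maintain the rounded forms exactly. Also maintain the sums of $a$ and $b$, so that the means can be subtracted exactly at query time.

Each counter is then within $N^{-c_1}\|z\|$ of its ideal value, for a constant $c_1$ as large as we wish. This changes the estimate in Lemma 5 negligibly. In Lemma 6, define the projectors from the matrices $Y$ actually stored. The identity $YP_i^\perp=0$ and the rank bound remain exact, and the inequalities for a good trial acquire negligible additive errors. Thus $O(\log N)$ bits per counter suffice.

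By linearity, the sketches also allow deletions and can be merged. With $O(\log N)$ copies, they answer all rescalings simultaneously with high probability. For subsignal queries, one item can affect $\Theta(N)$ Fourier coefficients. The per-item time is therefore polynomial in $N$, whereas in [8] it is polylogarithmic.

## 7 Examples

Table 1 evaluates the bounds of Theorems 2 and 8. The last two rows concern $n\times n$ tables, so $N=n^2$.

**TABLE 1. Space, up to Polylogarithmic Factors**

| Queries | Space |
|---|---|
| Subsignals of equal length | $1/\epsilon^2$ |
| Subsignals of arbitrary lengths | $\sqrt N/\epsilon$ |
| Cyclic shifts | $1/\epsilon^2$ |
| Maps $t\mapsto ct+s$ with $c\neq0$, modulo a prime $N$ | $\sqrt N/\epsilon$ |
| One permutation of the columns, common to all rows | $\sqrt n/\epsilon^{3/2}$ |
| A separate permutation within each row | $\min\{\sqrt n/\epsilon^2,\ n/\epsilon\}$ |

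For cyclic shifts, every real irreducible has dimension at most two. The affine group is doubly transitive, so the vectors of mean zero form one irreducible of dimension $N-1$. In the fifth row, one irreducible of dimension $n-1$ occurs $n$ times, and $D_G(\epsilon^{-2})$ can use $\lfloor1/\epsilon\rfloor$ copies. In the sixth row, there are $n$ inequivalent irreducibles of that dimension, and it can use $\min\{n,\lfloor1/\epsilon^2\rfloor\}$ of them.

## 8 Conclusions

Sketches with error measured against the energy extend to subsignals of equal length at only a polylogarithmic cost in space. At constant accuracy, a difference in lengths of up to $k$ costs a factor of $\sqrt k$, and no one-pass algorithm avoids it. For permutation groups, the cost is determined by the irreducible decomposition.

Our lower bounds use repeated updates to each entry. They also use the centering of the signals, which lets insertions imitate deletions. We do not know whether they persist in the aggregate models of [8], or when insertion-only signals are measured against their uncentered energy. It also remains open to achieve the optimal space for subsignals with per-item time close to the size of the sketch.
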